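# On Lower Bounds for Fair Regression Coresets with Predictions in Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair regression with Statistical Parity (SP), a linear predictor must also keep every prediction in $[0,1]$. For $\ell$ groups in $d$ dimensions, the coresets of Chhaya et al. (2022) preserve loss and parity with $\tilde O(\ell d/\epsilon^2)$ rows, but the optimum of the coreset need not keep the discarded rows in range. We study the cost of requiring that it does, with parity imposed at all thresholds. For fixed $d\ge3$ and $\epsilon\le 1/(12d)$, we show that $\Omega((\ell/\epsilon^2)^{d-2})$ rows are necessary, although $d$ extra rows would suffice without parity. The exponent of $\ell$ is optimal. The whole bound is optimal up to logarithmic factors if the coreset may use a rounded parity test. It is also nearly tight for the two-party communication complexity of the problem. In high dimension, coresets of polynomial size can be forced to miss the range by $\Omega(\sqrt{d/\log d})$, even with two groups.

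## 1 INTRODUCTION

Scores produced by regression models inform decisions about admissions, credit and hiring. A standard fairness requirement is statistical parity, which asks that the scores within each protected group be distributed roughly as in the whole population. Agarwal et al. (2019) formulated this problem for scores in $[0,1]$. Chhaya et al. (2022) then gave coresets for it when the predictor is linear. Their coreset has $\tilde O(\ell d/\epsilon^2)$ rows, and its optimal solution has nearly optimal loss and nearly satisfies parity on the full data.

The problem has a second family of constraints that depend on the data: each row $\mathbf a$ requires $\mathbf a^T\mathbf x\in[0,1]$. A solver that sees only the coreset cannot enforce this for the discarded rows, and the guarantees of Chhaya et al. do not cover it. We call a coreset *valid* if its optimal solutions keep all $n$ predictions in range.

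Validity looks cheap. It concerns only the optimum, and without parity it is obtained by adding at most $d$ rows that are tight there. We show that the two families of constraints, each easy to compress alone, are very expensive together. Our contributions are as follows.

1. For fixed $d\ge3$ and $\epsilon\le1/(12d)$, valid coresets need $\Omega((\ell/\epsilon^2)^{d-2})$ rows (Theorem 4). Thus a size linear in $\ell$ is impossible once $d\ge4$. The bound holds even if the coreset may replace its parity constraints by any closed, scale-invariant test.
2. For fixed $d\ge 3$, valid coresets of the original form exist with $\tilde O((\ell/\epsilon^6)^{d-2})$ rows, independently of $n$. With a rounded parity test, $\tilde O((\ell/\epsilon^2)^{d-2})$ rows suffice (Theorem 8).
3. Other summaries and interaction do not help. In the same parameter range, finding a valid, nearly fair and nearly optimal predictor from data split between two parties takes $(\ell/\epsilon^2)^{d-2}$ bits, up to factors polynomial in $\log(n/\epsilon)$ and the bit length (Theorem 9).
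4. If predictions may miss the range by $\kappa\ge1$, then $\exp(\Omega(d/\kappa^2))$ rows are still needed for two groups, when $d\ge21\kappa$ and $\epsilon\le1/(100\kappa)$. For $7\le\kappa\le\sqrt d$, adding $\exp(O(d\kappa^{-2}\log\kappa))$ rows suffices (Theorem 10).

These results concern a single linear predictor and parity at every threshold, as in Definition 1 of Chhaya et al. They do not contradict the theorems of that paper. Clipping the predictions also restores the range, but gives a nonlinear predictor. Our bounds measure the price of staying in the linear class.

## 2 RELATED WORK AND NOTATION

Chhaya et al. (2022) combine leverage score sampling (Drineas et al., 2006) with stratified sampling, and analyze the result on a grid of thresholds. They also show that preserving the distribution of every group takes $(1-\epsilon)\ell d$ rows. This is the only published lower bound for the problem that we know of. Our Lemma 5 applies their sampling idea twice.

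Preserving the range constraints approximately for *all* predictors is a problem of approximating a convex body by a polytope. It is known to need exponential size at constant accuracy; see Barvinok (2014), from whom we take the upper bound in Theorem 10. Such lower bounds do not apply to a guarantee about the optimum alone.

The number of constraints that determine an optimum over a nonconvex set is governed by the Helly number of that set (Hoffman, 1979; De Loera et al., 2015). Ambrus et al. (2024) and Arun and Dillon (2024) obtained large Helly numbers from one diagonal layer of a slightly curved grid, and we borrow this idea. The main new step in our lower bound is to show that parity can force a coordinate onto a grid of about $\ell/\epsilon^2$ values using only about $\ell/\epsilon$ distinct rows. Our upper bound uses the standard count of the cells met by a convex surface (see Aronov et al., 1993), with an additional argument that saves one dimension for cones.

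**General Notation and Background:** $\mathbf A$ denotes a matrix of rank $d$ and also the multiset of its $n$ rows. For a weighted set $\mathbf S$ of rows, $\mathcal F_{\mathbf x,z}(\mathbf S)$ is the fraction of its weight on rows with $\mathbf s^T\mathbf x>z$. We write
$$Q(\mathbf S)=\{\mathbf x:\ \mathbf s^T\mathbf x\in[0,1]\text{ for all }\mathbf s\in\mathbf S\}.$$
A *cone* is a set closed under positive scaling, and need not be convex. A *face* of a hyperplane arrangement is the set of points with a given sign vector. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$. When $d$ is called fixed, constants and these powers may depend on $d$. Proofs are given in the appendix.

## 3 FAIR REGRESSION WITH SP AND RANGE CONSTRAINTS

The input consists of $\mathbf A$, a partition of it into groups $\mathbf A_1,\dots,\mathbf A_\ell$, labels $\mathbf b\in[0,1]^n$ and slacks $\zeta_j\ge0$. Put
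$$L(\mathbf x)=\tfrac1n\|\mathbf A\mathbf x-\mathbf b\|_2^2,\qquad \Delta_j(\mathbf x)=\sup_{z\in\mathbb R}|\mathcal F_{\mathbf x,z}(\mathbf A_j)-\mathcal F_{\mathbf x,z}(\mathbf A)|.$$
A predictor $\mathbf x$ is *feasible* if $\mathbf x\in Q(\mathbf A)$ and $\Delta_j(\mathbf x)\le\zeta_j$ for all $j$. On $Q(\mathbf A)$, only thresholds $z\in[0,1]$ matter. The zero predictor is feasible, and OPT denotes the least loss of a feasible predictor.

We call $\mathbf x$ *$\epsilon$-fair* if $|\mathcal F_{\mathbf x,z}(\mathbf A_j)-\mathcal F_{\mathbf x,z}(\mathbf A)|\le\zeta_j+\epsilon$ for all $j$ and all $z\in[0,1]$. We call it *$\kappa$-valid* if all its predictions lie in $[-\kappa,1+\kappa]$, and *valid* if it is $0$-valid.

The set $\{\mathbf x:\Delta_j(\mathbf x)\le\zeta_j\}$ is a cone. It is closed, because any split of the rows by a threshold at $\mathbf x$ also occurs at all predictors near $\mathbf x$.

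### 3.1 Valid Coresets

**Definition 1.** *Let $0<\epsilon<1$. A **conic $\epsilon$-coreset** consists of rows $\mathbf C\subseteq\mathbf A$, weights $w_i\ge0$ and a closed cone $K$ such that:*

1. *Every feasible predictor lies in $K$.*
2. *Every $\mathbf x\in K\cap Q(\mathbf C)$ is $\epsilon$-fair.*
3. *$L_{\mathbf C}(\mathbf x):=\sum_{\mathbf a_i\in\mathbf C}w_i(\mathbf a_i^T\mathbf x-b_i)^2\in(1\pm\epsilon)L(\mathbf x)$ for all $\mathbf x$.*

*The coreset is **standard** if $K$ is defined by the SP constraints of the weighted set $\mathbf C$, for some slacks $\zeta'_j$. Its optimal solutions are the minimizers of $L_{\mathbf C}$ over $K\cap Q(\mathbf C)$. It is **$\kappa$-valid** if all of them are $\kappa$-valid.*

Standard coresets are those of Chhaya et al., up to a constant factor in $\epsilon$. We allow rows of weight zero, which contribute only their range constraint and count toward the size. Condition 3 makes $L_{\mathbf C}$ coercive and hence strictly convex, so optimal solutions exist. They have loss at most $\frac{1+\epsilon}{1-\epsilon}\mathrm{OPT}$.

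### 3.2 Lower Bound

We first show how parity can test whether a number $t$ is an integer. Let $G\ge1$ and $m\ge2$ be integers and $N=Gm^2$. For $0\le j<G$, let $\mathcal L_j$ consist of the rising and falling lines
$$t\mapsto\frac{t-j-Gmp}{G}\quad(0\le p<m),\qquad t\mapsto\frac{j+1+Gmq-t}{G(m-1)}\quad(0\le q<2m).$$
Let $\mathcal L_*$ consist of the constants $1,\dots,m-1$ and $2m+1$ copies of the constant $0$. Each family has $3m$ lines. Let $n_j(t,z)$ count the lines of $\mathcal L_j$ whose value at $t$ exceeds $z$, and define $n_*$ likewise.

**Lemma 2.** *For $t\in[0,N]$, the quantity $\max_j\sup_z|n_j(t,z)-n_*(t,z)|$ equals $m+1$ if $t$ is an integer, and $m+2$ otherwise.*

Using this test in $d-1$ coordinates confines the relevant predictors to a curved grid. One layer of the grid is in convex position, so each of its points can be excluded by a row of its own. Set
$$h=\frac1d\Big(\frac{\ell}{400\,d^2\epsilon^2}\Big)^{d-2}.$$

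**Lemma 3.** *Let $d\ge3$, $\ell\ge2$ and $0<\epsilon\le1/(12d)$. There are numbers $\sigma>0$ and $\kappa_0\in[\epsilon^4/\ell^2,1/4]$, a set $V$ with $|V|\ge h$, pairwise nonparallel predictors $\mathbf x_v$ and rows $\mathbf a_v$ for $v\in V$, and an instance with two open row slots for each $v$. However the slots of each $v$ are filled with $\mathbf a_v$ or the zero row, the following hold.*

1. *Each $\mathbf x_v$ satisfies all SP constraints and has $L(\mathbf x_v)\le\sigma$. It predicts $1+2\kappa_0$ on copies of $\mathbf a_v$, and a value in $[0,1]$ on every other row.*
2. *If $\mathbf x$ is $\kappa_0$-valid and $\epsilon$-fair and $L(\mathbf x)\le2\sigma$, then $\mathbf x$ is a positive multiple of some $\mathbf x_v$ for which both slots hold the zero row.*

**Theorem 4.** *Let $d\ge3$, $\ell\ge2$ and $0<\epsilon\le1/(12d)$. There is an instance on which no conic $\epsilon$-coreset with fewer than $h$ rows has an $(\epsilon^4/\ell^2)$-valid optimal solution. In particular, for fixed $d$, valid coresets need $\Omega((\ell/\epsilon^2)^{d-2})$ rows.*

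The proof also covers constraints that bound the difference between the predictions of two individuals, in the style of Dwork et al. (2012); see Section B.3.

### 3.3 Coreset Construction Algorithm

Algorithm 1 shows that Theorem 4 is tight. We use it to prove existence and make no claim about its running time.

> **In:** An instance and an error parameter $\epsilon\le1/2$.
> **Out:** A valid $\epsilon$-coreset.
>
> 1. Build the standard coreset $(\mathbf C,w,K_0)$ of Lemma 5.
> 2. For a standard coreset, set $K=K_0$. Otherwise let $K$ be the rounding of $K_0$ from Lemma 6, and add the nets used there to $\mathbf C$ with weight zero.
> 3. Choose an inclusion-minimal $\mathbf R\subseteq\mathbf A$ such that $L_{\mathbf C}$ has the same minimizers on $K\cap Q(\mathbf R)$ as on $K\cap Q(\mathbf A)$.
> 4. Add $\mathbf R$ to $\mathbf C$ with weight zero and return $(\mathbf C,w,K)$.
>
> **Algorithm 1:** Valid Coreset for Fair Regression

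#### 3.3.1 Analysis of Algorithm

The size of $\mathbf R$ depends on how many hyperplanes are needed to describe $K$. All hyperplanes in this section pass through the origin. We work with sets $K_0$ satisfying
$$\{\mathbf x:\Delta_j(\mathbf x)\le\zeta_j\ \forall j\}\subseteq K_0\subseteq\{\mathbf x:\Delta_j(\mathbf x)\le\zeta_j+\epsilon/2\ \forall j\}.\tag{1}$$

**Lemma 5.** *Every instance has a standard $\epsilon$-coreset with $\tilde O(\ell d/\epsilon^2)$ rows whose cone $K_0$ satisfies (1) and is a union of closed faces of an arrangement of $\tilde O(\ell d^3/\epsilon^6)$ hyperplanes.*

To round $K_0$, take $(\epsilon/4)$-nets $\mathbf E_0$ of $\mathbf A$ and $\mathbf E_j$ of $\mathbf A_j$, each of size $\tilde O(d/\epsilon)$ (see Appendix A). Form the hyperplanes $(\mathbf a-\mathbf a')^T\mathbf x=0$ for distinct $\mathbf a,\mathbf a'\in\mathbf E_0\cup\mathbf E_j$ and $j\in[\ell]$. There are $\tilde O(\ell d^2/\epsilon^2)$ of them. The *rounding* of $K_0$ is the union of the closures of the faces that meet $K_0$.

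**Lemma 6.** *If $K_0$ satisfies (1), then its rounding is a closed cone containing $K_0$ on which $\Delta_j\le\zeta_j+\epsilon$ for all $j$.*

An arrangement of $H$ hyperplanes can have order $H^{d-1}$ faces. The next lemma shows that fewer constraints than this determine the optimum. It applies to arbitrary convex constraints.

**Lemma 7.** *Let $K\subseteq\mathbb R^d$, $d\ge 3$, be a union of closed faces of an arrangement of $H$ hyperplanes through the origin. Let $Q_1,\dots,Q_n$ be convex, and let a strictly convex $f:\mathbb R^d\to\mathbb R$ attain its minimum on $K\cap\bigcap_iQ_i$. If $R\subseteq[n]$ is inclusion-minimal such that $f$ has the same minimizers on $K\cap\bigcap_{i\in R}Q_i$, then*
$$|R|\le1+4(d+1)(2d+1)(4H+1)^{d-2}.$$

**Theorem 8.** *Fix $d\ge3$ and let $0<\epsilon\le1/2$. Every instance has a valid standard $\epsilon$-coreset with $\tilde O((\ell/\epsilon^6)^{d-2})$ rows. It also has a valid conic $\epsilon$-coreset with $\tilde O((\ell/\epsilon^2)^{d-2})$ rows, whose cone is the rounding of a standard one by nets contained in the coreset.*

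Thus for fixed $d\ge3$ and fixed $\epsilon\le1/(12d)$, the worst-case size of a valid standard coreset is $\Theta(\ell^{d-2})$.

## 4 RELAXING THE REQUIREMENTS

### 4.1 Arbitrary Summaries and Interaction

Suppose that the rows are split between two parties and the slacks are public. All entries and labels are $B$-bit integers divided by one common $B$-bit denominator. The task is to output a valid, $\epsilon$-fair predictor with loss at most $2\,\mathrm{OPT}$.

**Theorem 9.** *Fix $d\ge3$, and let $\ell\ge2$ and $0<\epsilon\le1/(12d)$.*

1. *Every randomized protocol with success probability $2/3$ uses $\Omega((\ell/\epsilon^2)^{d-2})$ bits, already for $B,\log n=O(\log(\ell/\epsilon))$. The same bound holds for the product of the number of passes and the memory of a streaming algorithm.*
2. *A deterministic protocol uses $\tilde O((\ell/\epsilon^2)^{d-2})\cdot(B+\log n)^3$ bits and achieves loss at most $\mathrm{OPT}$.*

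### 4.2 Predictions Far Outside the Range

Theorem 4 rules out very small violations of the range. In high dimension, even violations much larger than the range itself are hard to avoid.

**Theorem 10.**

1. *Let $\kappa\ge1$, $d\ge21\kappa$ and $0<\epsilon\le1/(100\kappa)$. There is an instance with two groups on which every $\kappa$-valid conic $\epsilon$-coreset has at least $\exp\big((d-1)/(2400\kappa^2)\big)$ rows.*
2. *For $\kappa\ge7$, any standard coreset can be made $\kappa$-valid by adding at most $4\kappa^{2\lceil50d/\kappa^2\rceil}$ rows of weight zero.*

Taking $\epsilon=1/(100\kappa)$ shows that $\kappa$-valid coresets of size polynomial in $d$, $\ell$ and $1/\epsilon$ require $\kappa=\Omega(\sqrt{d/\log d})$. Part 2 achieves polynomial size with $\kappa=O(\sqrt d)$.

## 5 CONCLUSION

Statistical parity can break the set of good predictors into many pieces, each of which must be excluded by a different individual's constraint. As a result, the guarantee of Chhaya et al. cannot be extended to the range constraints at a comparable size once $d\ge4$. In fixed dimension we determined the cost, up to logarithmic factors, for conic coresets and for communication with bounded bit length. For standard coresets we determined the exponent of $\ell$. The exponent of $1/\epsilon$ there lies between $2(d-2)$ and $6(d-2)$, and its exact value remains open.

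## A APPENDIX

Besides the classical theorems of Radon, Carathéodory and Turán, we use the following results.

**(F1)** Every finite multiset in $\mathbb R^d$ has an *$\epsilon$-net* of size $\tilde O(d/\epsilon)$. Here this means a subset that meets every symmetric difference of two halfspaces containing more than an $\epsilon$ fraction of the multiset. It also has a sample of size $\tilde O(d/\epsilon^2)$ that preserves every $\mathcal F_{\mathbf x,z}$ within $\epsilon$ (Haussler and Welzl, 1987).

**(F2)** Suppose independent positive semidefinite $r\times r$ matrices have norm at most $\rho$, and their sum has expectation $I$. Then all eigenvalues of the sum lie in $1\pm\epsilon$, except with probability $2re^{-\epsilon^2/(3\rho)}$ (Tropp, 2012).

**(F3)** Suppose a class of $[0,2]$-valued functions has at most $W$ restrictions to any $T$ points. Then for $T$ independent samples, the expected largest error of an empirical mean is $O(\sqrt{\log(2W)/T})$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

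**(F4)** Deciding with probability $2/3$ whether two subsets of $V$ intersect takes $\Omega(|V|)$ bits of communication (Kalyanasundaram and Schnitger, 1992).

**(F5)** A hypergeometric variable of mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$ (Hoeffding, 1963).

**(F6)** Every finite $S\subset\mathbb R^W$ has a subset $X$ of at most $4W$ points such that $\max_S|\psi|\le3\sqrt W\max_X|\psi|$ for all linear functions $\psi$ (Barvinok, 2014, Lemma 3.1).

## B PROOFS FOR THE LOWER BOUND

### B.1 Proof of Lemma 2

Fix $j$ and an integer $c\in[0,m-1]$. For $p\in\mathbb Z$ put $u_p=j+Gc+Gmp$. Rising line $p$ exceeds $c$ exactly when $t>u_p$. Falling line $q=p+c$ exceeds $c$ exactly when $t<u_p+1$, and here $-c\le p<2m-c$. There are three cases.

- If $p<0$, then $u_p+1\le0$, so the falling line is not counted.
- If $0\le p<m$, at least one of the two lines is counted. Both are counted exactly when $t\in(u_p,u_p+1)$.
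- If $p\ge m$, then $u_p\ge N$, so all $m-c$ such falling lines are counted.

Hence $n_j(t,c)=2m-c+\chi_{j,c}$, where $\chi_{j,c}\in\{0,1\}$ indicates that $t\in(u_p,u_p+1)$ for some $0\le p<m$. Since $n_*(t,c)=m-1-c$, the difference at $z=c$ is $m+1+\chi_{j,c}$. As $j$, $c$ and $p\in[0,m-1]$ vary, $u_p$ takes exactly the values $0,\dots,N-1$. So some $\chi_{j,c}$ equals $1$ if and only if $t$ is not an integer.

Other thresholds give nothing larger. For $z\ge0$, let $c=\min(\lfloor z\rfloor,m-1)$. Then $n_*(t,z)=n_*(t,c)\le m-1$ and $0\le n_j(t,z)\le n_j(t,c)$. For $z<0$ we have $n_*(t,z)=3m$ and $2m\le n_j(t,z)\le3m$. □

### B.2 Proof of Lemma 3

**Parameters.** Put
$$D=d-1,\quad G=\ell-1,\quad m=\Big\lfloor\frac1{6D\epsilon}\Big\rfloor\ge2,\quad N=Gm^2,\quad M=8DN^2,$$
$$\kappa_0=\frac1{2M},\quad\sigma=\frac{\kappa_0^2}{64D},\quad\gamma=\frac{\sigma}{10m^2D},\quad\delta=\frac1{3mD}\ge2\epsilon.$$
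Since $N\le\ell/(36D^2\epsilon^2)$, we have $\kappa_0\ge\epsilon^4/\ell^2$. By the pigeonhole principle, there is an $s$ for which
$$V=\Big\{v\in\{1,\dots,N-1\}^D:\sum_iv_i=s\Big\}$$
has at least $(N-1)^{D-1}/D$ elements. This is at least $h$, because $N-1\ge3N/4$, $G\ge\ell/2$ and $m\ge1/(12d\epsilon)$.

Write a predictor with first coordinate $x_0\neq0$ as $\mathbf x=x_0(1,y)$, with $y\in\mathbb R^D$. A row is then the same thing as an affine function $a(y)$, and its prediction is $x_0a(y)$. We parametrize $y$ by
$$y_i=\phi(t_i),\qquad\phi(t)=\frac{Mt}{M+t}.$$
On $[0,N]$, the function $\phi$ is increasing and $t-1/8\le\phi(t)\le t$. Also $1-y_i/M=M/(M+t_i)$. Let $\mathbf x_v=(1,\phi(v_1),\dots,\phi(v_D))$.

For $v\in V$, define the affine function
$$g_v(y)=\sum_i\frac{(M+v_i)^2(M-y_i)}{M^2}-DM-s.$$
Its $i$th term is $(M+v_i)^2/(M+t_i)$. Expanding $M+v_i=(M+t_i)+(v_i-t_i)$ gives
$$g_v(y)=\Big(s-\sum_it_i\Big)+\sum_i\frac{(t_i-v_i)^2}{M+t_i}.\tag{2}$$
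For $t\in[0,N]^D$ the last sum lies in $[0,1/8]$. For $t\in V\setminus\{v\}$, at least two coordinates differ from those of $v$, so the sum is at least $2/(M+N)\ge2\kappa_0$.

**The instance.** The groups are indexed by $0,\dots,G-1$ and $*$. All labels are $1/2$. For each group $j$ (including $*$), each line $\lambda(t)=\alpha+\beta t$ of $\mathcal L_j$ and each $i\in[D]$, group $j$ gets the *line row*
$$\tfrac12+\gamma\Big[5m^2(i-1)+\alpha\Big(1-\frac{y_i}M\Big)+\beta y_i\Big]=\tfrac12+\gamma\Big[5m^2(i-1)+\frac M{M+t_i}\lambda(t_i)\Big].$$
Group $*$ also gets:

- the *box rows* $(y_i-\frac12)/(N-1)$, for $i\in[D]$;
- the *layer row* $\frac12+g_{v_0}$, for one fixed $v_0\in V$;
- the two slots of each $v\in V$, where $\mathbf a_v$ is the row $1+2\kappa_0-g_v$.

Call the line rows of group $*$ the *reference rows*. Repeat each of them equally often, just enough that all other rows form a fraction $\theta\le\sigma/2$ of the data. Then $\theta<\epsilon/2$, since $\sigma<1/(6D(m+1))<\epsilon$. Every slack is $\zeta=(m+1)\delta+\theta$.

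The constant line $0$ with $i=1$ gives the constant row $1/2$. This row and the box rows span $\mathbb R^d$. It forms at least a $1/(2D)$ fraction of the data, so
$$L(\mathbf x)\ge\frac{(x_0-1)^2}{8D}\quad\text{for all }\mathbf x.\tag{3}$$

**Parity.** Let $x_0>0$ and $t\in[0,N]^D$. Every line has absolute value at most $2m^2$ on $[0,N]$. So the values of the line rows lie within $5m^2D\gamma=\sigma/2$ of $1/2$, and those with different $i$ lie in disjoint intervals. Before repetition, each group has $3m$ line rows in each interval. Within interval $i$, they are ordered as their lines are at $t_i$.

By Lemma 2, the largest difference in $\mathcal F_{\mathbf x,z}$ between a group $j\ne*$ and the reference rows is therefore $(m+1)\delta$ if $t\in\mathbb Z^D$, and $(m+2)\delta$ otherwise. Both $\mathcal F_{\mathbf x,z}(\mathbf A)$ and $\mathcal F_{\mathbf x,z}(\mathbf A_*)$ are within $\theta$ of the value on the reference rows. So all SP constraints hold if $t\in\mathbb Z^D$. Otherwise, some group has disparity at least $(m+2)\delta-\theta>\zeta+\epsilon$, at a threshold lying between the smallest and largest predictions of the line rows.

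**Part 1.** We have just shown that $\mathbf x_v$ satisfies the SP constraints. Its predictions on line rows, box rows and zero rows lie in $[0,1]$. By (2), it predicts a value in $[1/2,5/8]$ on the layer row, a value in $[7/8,1]$ on $\mathbf a_u$ for $u\ne v$, and $1+2\kappa_0$ on $\mathbf a_v$. Its loss is at most $(\sigma/2)^2+\theta\le\sigma$.

**Part 2.** By (3), $|x_0-1|\le\kappa_0/2$. Since $\mathbf x$ is $\kappa_0$-valid, every row of the instance satisfies
$$-2\kappa_0<a(y)<1+2\kappa_0.\tag{4}$$
The box rows give $y_i\in[1/4,N-1/4]$, so $y_i=\phi(t_i)$ with $t_i\in(0,N)$. The predictions of the line rows then lie in $[0,1]$, and $\epsilon$-fairness forces $t\in\{1,\dots,N-1\}^D$.

If $\sum_it_i\ne s$, then by (2) the layer row has value at least $3/2$ or at most $-3/8$, contrary to (4). So $t=v$ for some $v\in V$, and $\mathbf x=x_0\mathbf x_v$. The row $\mathbf a_v$ has value $1+2\kappa_0$ at $y$, so by (4) it fills neither slot. □

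### B.3 Proof of Theorem 4

Fill both slots of every $v$ with $\mathbf a_v$. These rows are distinct by Lemma 3(1). A coreset with fewer than $h$ rows therefore contains no copy of some $\mathbf a_v$, and so $\mathbf x_v\in Q(\mathbf C)$. The predictor $\mathbf x_v/2$ is feasible for the full data, so it lies in $K$. Since $K$ is a cone, $\mathbf x_v\in K$.

Every optimal solution $\mathbf x$ of the coreset is thus $\epsilon$-fair and has $L(\mathbf x)\le\frac{1+\epsilon}{1-\epsilon}\sigma\le2\sigma$. No slot holds the zero row, so by Lemma 3(2), $\mathbf x$ is not $\kappa_0$-valid. □

*Remark.* Let $\mathbf a_\circ$ be the constant row $1/2$, and replace the range constraint of each row $\mathbf a$ by $|\mathbf a^T\mathbf x-\mathbf a_\circ^T\mathbf x|\le1/2$. The two kinds of constraint agree at each $\mathbf x_v$, and $\mathbf x_v/2$ satisfies all the new ones. By (3), a predictor of loss at most $2\sigma$ that satisfies the new constraints is $\kappa_0$-valid. So $h$ rows are also needed for an optimal solution to satisfy these pairwise constraints.

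## C PROOFS FOR THE CORESET CONSTRUCTION

### C.1 Proof of Lemma 5

Let $\epsilon'=\epsilon/14$. Say that one distribution on labelled rows *approximates* another if it preserves every $\mathcal F_{\mathbf x,z}$ within $\epsilon'$, and every mean squared loss within a factor $1\pm\epsilon'$.

*Claim.* A mixture $\sum_j\lambda_j\mu_j$ of distributions, each supported on at most $k$ rows, is approximated by a mixture of at most $T=O(d\epsilon^{-2}\log(dk/\epsilon))$ of the $\mu_j$.

To prove this, let $\Sigma_j$ be the second moment matrix of $(\mathbf a,b)$ under $\mu_j$, and let $\Sigma=\sum_j\lambda_j\Sigma_j$ have rank $r\le d+1$. The case $r=0$ is trivial. Draw $T$ independent indices with probabilities
$$p_j=\frac{\lambda_j}2\Big(1+\frac{\operatorname{tr}(\Sigma^+\Sigma_j)}r\Big),$$
and give each drawn $\mu_j$ the weight $\lambda_j/(Tp_j)$. After whitening by $\Sigma$, each weighted matrix has norm at most $2r/T$. By (F2), all losses are preserved within $1\pm\epsilon'/4$ with probability at least $3/4$.

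Next, $\lambda_j/p_j\le2$, and halfspaces split $Tk$ rows in at most $(Tk+1)^{d+1}$ ways. By (F3) and Markov's inequality, all halfspace masses, including the total mass, are preserved within $\epsilon'/4$ with probability at least $3/4$. Take an outcome in which both events hold and normalize the weights. This proves the claim.

Apply the claim with $k=1$ to each group. This gives a distribution $\mu_j$ on a set $\mathbf C_j$ of $\tilde O(d/\epsilon^2)$ rows that approximates $\mathbf A_j$. Then $\mu=\sum_j(|\mathbf A_j|/n)\mu_j$ approximates $\mathbf A$. Apply the claim again to approximate $\mu$ by a mixture $\mu'$ of $\tilde O(d/\epsilon^2)$ of the $\mu_j$. The support $\mathbf P$ of $\mu'$ has $\tilde O(d^2/\epsilon^4)$ rows, regardless of $\ell$.

The function $\tilde\Delta_j(\mathbf x)=\sup_z|\mathcal F_{\mathbf x,z}(\mu_j)-\mathcal F_{\mathbf x,z}(\mu')|$ is within $3\epsilon'$ of $\Delta_j$ and takes finitely many values. Choose $\zeta'_j\in(\zeta_j+3\epsilon',\zeta_j+4\epsilon')$ different from all these values. Then $K_0=\{\mathbf x:\tilde\Delta_j(\mathbf x)\le\zeta'_j\ \forall j\}$ satisfies (1).

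Give $\mathbf C=\bigcup_j\mathbf C_j$ the weights $(1-\eta)\mu'+\eta\mu$, with $\eta>0$ small. The loss is preserved within $(1\pm\epsilon')^2$. Group $j$ has distribution $\mu_j$, and its disparity in the coreset is within $\eta$ of $\tilde\Delta_j$. By the choice of $\zeta'_j$, for small enough $\eta$ the SP constraints of the coreset define exactly $K_0$.

Finally, $\tilde\Delta_j$ depends only on the order of the predictions on $\mathbf C_j\cup\mathbf P$. So the closed set $K_0$ is a union of closed faces of the arrangement that compares these pairs of rows. The number of pairs is at most $|\mathbf C|(\max_j|\mathbf C_j|+|\mathbf P|)=\tilde O(\ell d^3/\epsilon^6)$. □

### C.2 Proof of Lemma 6

The rounding is a finite union of closed cones and contains $K_0$. Let $\mathbf x$ lie in the closure of the face of some $\mathbf x'\in K_0$, and fix $j$ and $z$. Every strict inequality between predictions on $\mathbf E_0\cup\mathbf E_j$ at $\mathbf x$ also holds at $\mathbf x'$. So some threshold $z'$ at $\mathbf x'$ splits $\mathbf E_0\cup\mathbf E_j$ exactly as $z$ does at $\mathbf x$.

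The symmetric difference of the two halfspaces misses both nets. Hence $\mathcal F_{\mathbf x,z}$ and $\mathcal F_{\mathbf x',z'}$ differ by at most $\epsilon/4$ on each of $\mathbf A_j$ and $\mathbf A$. It follows that $\Delta_j(\mathbf x)\le\Delta_j(\mathbf x')+\epsilon/2\le\zeta_j+\epsilon$. □

### C.3 Proof of Lemma 7

Let $f^*$ be the minimum. The condition on $R$ says that every $\mathbf x\in K\cap\bigcap_{i\in R}Q_i$ with $f(\mathbf x)\le f^*$ lies in all $n$ sets. By minimality, for each $i\in R$ there is a point $\mathbf p_i\in K$ with $f(\mathbf p_i)\le f^*$ that lies in $Q_j$ for all $j\in R\setminus\{i\}$, but not in $Q_i$. These points are distinct. Write $P_I=\operatorname{conv}\{\mathbf p_i:i\in I\}$.

**Step 1.** For disjoint $I,J\subseteq R$,
$$P_I\cap P_J\cap K=\emptyset.\tag{5}$$
Suppose $\mathbf q$ lies in this intersection. Each index of $R$ is missing from $I$ or from $J$, so $\mathbf q\in\bigcap_{i\in R}Q_i$. The point $\mathbf q$ cannot equal both a $\mathbf p_i$ with $i\in I$ and a $\mathbf p_j$ with $j\in J$. Strict convexity therefore gives $f(\mathbf q)<f^*$, a contradiction.

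By (5) and Radon's theorem, each face contains at most $d+1$ of the $\mathbf p_i$.

**Step 2.** Discard the point $\mathbf p_i=0$, if there is one. Choose a linear function $\psi$ that is positive on at least half of the remaining points, and keep only those. Project them to $\bar{\mathbf p}_i=\mathbf p_i/\psi(\mathbf p_i)$, in an affine space of dimension $d-1$.

Suppose $\bar{\mathbf p}_i$ lies in the convex hull of the projections indexed by $I$, and also of those indexed by $J$, where $I$, $J$ and $\{i\}$ are pairwise disjoint. Then the ray through $\mathbf p_i$, which lies in $K$, contains a point of each of $P_{\{i\}}$, $P_I$ and $P_J$. The middle one of these three points is a convex combination of the other two. This contradicts (5).

If $\bar{\mathbf p}_i$ is in the convex hull of the other projections, let $T_i$ index at most $d$ of them whose hull contains it. Otherwise let $T_i=\emptyset$. By the previous paragraph, $\bar{\mathbf p}_i$ is outside the hull of the projections not indexed by $T_i\cup\{i\}$. The graph joining each $i$ to $T_i$ has average degree at most $2d$. By Turán's theorem it has an independent set containing at least a $1/(2d+1)$ fraction of the indices. The corresponding projections are in convex position.

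**Step 3.** We show that finitely many points in convex position in $\mathbb R^{d-1}$ occupy at most $2(4H+1)^{d-2}$ faces of an arrangement of $H$ affine hyperplanes. Let $\Gamma$ be the boundary in $\mathbb R^{d-1}$ of their convex hull. It contains all the points. Its intersection with any flat is convex or a topological sphere, so has at most two components.

Replace each hyperplane by two close parallel copies, one on each side. Perturb the copies so that the arrangement is simple and has no vertex on $\Gamma$. Points in different old faces now lie in different open cells.

Charge each open cell that meets $\Gamma$ to a face $\tau$ of its closure that meets $\Gamma$ and has least dimension. Then $\dim\tau\ge1$, and $\Gamma$ misses the relative boundary of $\tau$. So $\tau$ contains a whole component of $\Gamma\cap\operatorname{aff}\tau$, and each flat is spanned by at most two charged faces. A face of codimension $r$ borders $2^r$ cells. The number of cells meeting $\Gamma$ is therefore at most
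$$\sum_{r=0}^{d-2}2\cdot2^r\binom{2H}r\le2(4H+1)^{d-2}.$$

Since $\mathbf p_i$ and $\bar{\mathbf p}_i$ have the same sign vector, the three steps give
$$\frac{|R|-1}{2(2d+1)}\le(d+1)\cdot2(4H+1)^{d-2}.\qquad\square$$

### C.4 Proof of Theorem 8

By Lemmas 5 and 6, the output of Algorithm 1 satisfies Definition 1. It is valid because $Q(\mathbf A)\subseteq Q(\mathbf C)\subseteq Q(\mathbf R)$. To bound $|\mathbf R|$, apply Lemma 7 with $f=L_{\mathbf C}$ and $Q_i=Q(\{\mathbf a_i\})$. Here $H=\tilde O(\ell/\epsilon^6)$ without rounding and $H=\tilde O(\ell/\epsilon^2)$ with it. The remaining rows number $\tilde O(\ell/\epsilon^2)$, which is within both bounds for $d\ge3$. □

## D PROOFS FOR THE RELAXED REQUIREMENTS

### D.1 Proof of Theorem 9

**Lower bound.** Use the instance of Lemma 3. For fixed $d$, its number of rows, its numerators and a common denominator are all polynomial in $\ell/\epsilon$. Give each party one slot of each $v$, and give the remaining rows to the first party. The parties hold sets $X,Y\subseteq V$. Each fills its slot of $v$ with the zero row if $v$ is in its set, and with $\mathbf a_v$ otherwise.

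If $v\in X\cap Y$, then $\mathbf x_v$ is feasible and $\mathrm{OPT}\le\sigma$. By Lemma 3(2), a correct output then identifies an element of $X\cap Y$. The parties check this candidate with $O(\log|V|)$ further bits, and answer "disjoint" if there is no candidate or the check fails. Now (F4) gives the bound. A streaming algorithm yields a protocol that sends its memory twice per pass.

**Upper bound.** For each group, each party sends the number of its rows, and a sample with error $\epsilon/8$ and an $(\epsilon/4)$-net of those rows, as in (F1). It also sends an $(\epsilon/4)$-net of all its rows, and its contribution to the Gram matrix of $[\mathbf A,\mathbf b]$.

Both parties now know $L$ exactly and each $\Delta_j$ within $\epsilon/4$. Comparing these estimates with $\zeta_j+\epsilon/4$ defines a set $K_0$ satisfying (1). The union of nets of two sets is a net of their union, so both parties can form the rounding $K$. By Lemma 6, any minimizer of $L$ on $K\cap Q(\mathbf A)$ is a correct output, and its loss $f^*$ is at most OPT.

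Such a minimizer also minimizes $L$ on an affine subspace given by at most $d$ equations of the forms $\mathbf a^T\mathbf x=0$, $\mathbf a^T\mathbf x=1$ and $(\mathbf a-\mathbf a')^T\mathbf x=0$. By Cramer's rule, its coordinates are fractions with $O(B+\log n)$ bits. Let $U$ list all points of $K$ of this bit length by increasing loss, breaking ties lexicographically. Then $\log|U|=O(B+\log n)$, and it suffices to find the first valid point of $U$.

Let $h'=\tilde O((\ell/\epsilon^2)^{d-2})$ be the bound of Lemma 7 for $K$. To test whether a prefix of $U$ contains a valid point, the parties run $\lceil h'\ln|U|\rceil+1$ rounds of greedy set cover. In each round, each party sends its row whose range constraint excludes the most remaining points of the prefix, and the excluded points are removed.

A valid point is never removed. If the prefix has no valid point, then all its points have loss at most $f^*$, so by Lemma 7 some $h'$ rows exclude them all. Each round then removes at least a $1/h'$ fraction of the remaining points, and none is left at the end. Binary search over prefixes finds the first valid point using $O(h'\log^2|U|)$ rows of $O(B)$ bits each. □

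### D.2 Proof of Theorem 10

**Lower bound.** Put $D=d-1$, $r=\lfloor D/(20\kappa)\rfloor\ge1$ and $p=2r/D$. Then $1/(20\kappa)\le p\le1/(10\kappa)$. Describe rows by affine functions of $y$ as in Section B.2, and let all labels be $1/2$.

Group 1 has the rows $0.5+0.1y_i$ for $i\in[D]$. Group 2 has the row
$$a_S(y)=\frac1{2pr}\sum_{i\in S}y_i$$
for each $S\subseteq[D]$ of size $r$. It also has many constant rows, a $p$ fraction of them equal to $0.6$ and the rest equal to $0.5$. Take so many that the nonconstant rows form a fraction $\theta\le p^2/100$ of the data. Both slacks are $2\theta$.

Let $Y$ be the set of vectors in $\{0,1\}^D$ with exactly $2r$ ones. For $y\in Y$, the predictor $(1,y)$ gives group 1 the same distribution as the constant rows, so it satisfies the SP constraints. Its predictions lie in $[0,1/(2p)]$. Hence $p\cdot(1,y)$ is feasible, and $(1,y)$ lies in the cone of every coreset. Its loss is at most $1/100+\theta/(4p^2)\le1/80$.

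Suppose that $(1,y)\in Q(\mathbf C)$ for some $y\in Y$. Then an optimal solution $\mathbf x$ of the coreset has $L(\mathbf x)\le1/40$. At least half of all rows are the constant $0.5$, so $(x_0-1)^2/8\le1/40$ and $x_0\in[1/2,3/2]$. Write $\mathbf x=x_0(1,y')$.

At least a $p-\theta$ fraction of the data has prediction exactly $0.6x_0\in(0,1)$. Apply $\epsilon$-fairness at this threshold and just below it. The fraction of group 1 with this prediction is then at least
$$p-\theta-2(2\theta+\epsilon)\ge p/2.$$
So $y'_i=1$ for all $i$ in some set $S$ of size $r$. The prediction on $a_S$ is $x_0/(2p)\ge2.5\kappa>1+\kappa$, and the coreset is not $\kappa$-valid.

A $\kappa$-valid coreset must therefore contain, for every $y\in Y$, a row with $a_S(y)>1$. By (F5), one row does this for at most an $e^{-pr/3}$ fraction of $Y$. Since $pr/3=p^2D/6\ge D/(2400\kappa^2)$, the bound follows.

**Upper bound.** This is the tensor power argument of Barvinok (2014). Let $k=\lceil50d/\kappa^2\rceil$. The tensors $\mathbf a^{\otimes k}$ lie in a space of dimension
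$$W=\binom{d+k-1}k\le\big(e(1+d/k)\big)^k\le(\kappa^2/9)^k,$$
where the last step uses $\kappa\ge7$. Apply (F6) to these tensors, and add the at most $4W$ selected rows to $\mathbf C$. For $\mathbf x\in Q(\mathbf C)$ and any row $\mathbf a$ of $\mathbf A$, we get $|\mathbf a^T\mathbf x|^k\le3\sqrt W\le\kappa^k$. Hence every $\mathbf x\in Q(\mathbf C)$ is $\kappa$-valid. □
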